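# On the Number of Source Domains Needed to Learn Domain-Invariant Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain-invariant representation learning assumes that an encoder which aligns enough source domains will also work on a new one. We determine how many sources are enough in the most favorable setting: domains are drawn i.i.d., each source is known exactly, the classifier head is unrestricted, and some encoder in the class is perfectly invariant and perfectly accurate. Our main theorem shows that any $N$ smooth encoders with incomparable kernels can exactly imitate $N$ independent coordinates. The minimax target loss of such a class therefore depends only on $N$ and on the number $K$ of sources, and has order $\min\{1,\log N/K\}$. For a dimension-reducing network with a trainable first layer, it equals chance for every $K$, even when the unlabeled target is given. For a fixed distribution over domains, the answer depends on the activation function. Every analytic network reaches zero target loss, with failure probability exponentially small in $K$. With three ReLU units, every learner can be forced to converge arbitrarily slowly. Finally, under a latent margin $\gamma$, invariance reduces the number of sources from a power of $1/\gamma$ to $\log(1/\gamma)$, and the logarithm is necessary.

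## 1 Introduction

A classifier is often trained on labeled data from a few sites and then used at a site that supplied no labels. The task is called *multiple source domain adaptation* (MSDA) when unlabeled data from the new site are available, and *domain generalization* (DG) when they are not. A standard approach to both is to learn a *domain-invariant* (DI) representation, under which all domains look alike.

With one source, this approach is motivated by the bound of [2] and implemented by adversarial training [3]. Its main weakness is also known: an encoder can align two domains and still exchange their classes [4, 5]. The usual hope is that additional sources eliminate such encoders.

Phung et al. [1] formalize the multi-source objective. A *general* DI representation minimizes the source loss. A *compressed* DI representation does so while giving all sources the same latent distribution. They study these representations with heads of infinite capacity and ask what a learner should expect from them. Their target bounds involve the target domain, so they do not say how many sources are enough.

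There is a natural guess. Once the encoder is invariant, one source determines the head. The number of sources should then depend on the encoder class alone, roughly through its number of parameters. We ask (1) whether this guess is right, and (2) in what sense alignment generalizes if it is wrong. Our contributions are as follows.

- In Section 2.2 we show that the guess fails for every smooth class of incomparable encoders. The minimax loss is determined by the cardinality of the class, and its geometry plays no role. One real parameter is enough to make learning impossible from any fixed number of sources. The proofs are in Appendix A.
- In Section 2.3 we fix the distribution over domains. For analytic networks, finitely many sources almost surely force zero loss on all domains. For a network with three ReLU units, no learner has any guaranteed rate. The proofs are in Appendix B.
- In Section 2.4 we recover uniform guarantees under a margin. They separate the two kinds of DI representation exponentially and are tight for linear encoders. The proofs are in Appendix C.

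All lower bounds apply to every learner, with unlimited source data and the exact unlabeled target distribution. The hard domains share one labeling function and, wherever invariance is assumed, are aligned exactly. Exact alignment is the main technical difficulty, since it is an infinite system of equations that the learner can test.

## 2 Main Theory

### 2.1 Notations

The data space $\mathcal X\subset\mathbb R^d$ is a closed cube, and labels lie in $\{-1,1\}$. A domain $\mathbb D$ is a joint law of $(X,Y)$ with input marginal $\mathbb P$. We write $\mathbb D=(\mathbb P,f)$ when $Y=f(X)$. The loss $\mathcal L(\hat f,\mathbb D)$ is the error probability of a possibly randomized classifier $\hat f$.

An encoder is a Borel map $g$ into $\mathbb R^r$, and a head is any Borel map $h:\mathbb R^r\to\{-1,1\}$. We write $\mathbb P_g=g_\#\mathbb P$ for the law of $g(X)$, and $\mathbb D_g$ for the law of $(g(X),Y)$.

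An *environment* $\Pi$ is a Borel distribution over domains, which carry the weak topology. As in [6, 7], the sources $\mathbb D^{S,1},\dots,\mathbb D^{S,K}$ and the target $\mathbb D^T$ are independent draws from $\Pi$. We assume $K\ge2$. A DG learner is a measurable, possibly randomized rule that receives the $K$ source laws and returns a classifier. An MSDA learner also receives $\mathbb P^T$. Every statement below holds in each of the two settings.

**Definition 1.** An environment is *$\mathcal G$-invariant* if there are an encoder $g^*\in\mathcal G$, a head $h^*$ and a distribution $\mathbb Q$ such that $\Pi$-almost every domain satisfies
$$Y=h^*(g^*(X))\ \text{ a.s.}\qquad\text{and}\qquad \mathbb P_{g^*}=\mathbb Q .$$
The *minimax target loss* is
$$\mathcal R_K(\mathcal G)=\inf_{\text{learners}}\ \sup_{\mathcal G\text{-invariant }\Pi}\ \mathbb E\,\mathcal L(\hat f,\mathbb D^T).$$

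Following [1, Definition 4], a *compressed DI pair* $(g,h)$, with $g\in\mathcal G$, minimizes the average source loss subject to $\mathbb P^{S,1}_g=\dots=\mathbb P^{S,K}_g$. In an invariant environment this minimum is zero. Every such pair therefore satisfies
$$\mathbb D^{S,1}_g=\dots=\mathbb D^{S,K}_g,\qquad\text{and}\qquad \mathcal L(h\circ g,\mathbb D)=0\ \text{ whenever }\ \mathbb D_g=\mathbb D^{S,1}_g. \tag{1}$$

### 2.2 Minimax Loss of Smooth Encoder Classes

We need to express that each encoder discards a direction that the others can see.

**Definition 2.** Encoders $g_1,\dots,g_N$, with $N\ge2$, are *incomparable* if there is an interior point $x_0$ of $\mathcal X$ such that each $g_i$ is $C^\infty$ with constant rank near $x_0$, and
$$\ker dg_j(x_0)\not\subset\ker dg_i(x_0)\qquad\text{for all } i\ne j.$$

For encoders of equal rank, this only says that the kernels are distinct. The encoders may be arbitrarily close to one another, and $N$ may be much larger than $d$. Their outputs are then strongly dependent. Nevertheless, one input can deliver a separate message to each encoder while hiding it perfectly from the others.

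**Theorem 3.** *Let $g_1,\dots,g_N$ be incomparable. There are a Markov kernel $b\mapsto\kappa_b$ from $[0,1]^N$ to $\mathcal X$ and Borel maps $\delta_i:\mathbb R^r\to[0,1]$ such that, for every $i$:*

1. *the distribution $(g_i)_\#\kappa_b$ depends on $b$ only through $b_i$;*
2. *for every $b$, we have $\delta_i(g_i(x))=b_i$ for $\kappa_b$-almost every $x$.*

*If $b$ is restricted to $\{0,1\}^N$ and statement 2 may fail with probability $\eta>0$, then all $\kappa_b$ can be given smooth positive densities on a common ball. Statement 1 remains exact.*

Let $\mathcal C_N$ be the class of the $N$ coordinate maps on $[0,1]^N$. Theorem 3 transfers every learning problem about $\mathcal C_N$ to the encoders $g_i$.

**Theorem 4.** *Let $\mathcal G$ consist of $N$ incomparable encoders.*

1. *$\mathcal R_K(\mathcal G)=\mathcal R_K(\mathcal C_N)$, and no class of $N$ encoders has a larger minimax loss.*
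2. *We have*
$$\frac1{2e}\min\Big\{1,\frac{\lfloor\log_2N\rfloor}{K+1}\Big\}\le\mathcal R_K(\mathcal G)\le\frac{1+\ln N}{K-1}.$$
*The upper bound holds for every learner that returns a compressed DI pair.*

Thus compressed DI learning has the optimal rate, and it pays nothing for the capacity of the head. However, its union bound over encoders cannot be improved for any such class. Choosing among $N$ nearly parallel projections of the plane is exactly as hard as choosing among $N$ unrelated features.

**Corollary 5.** *Let $r<d$. Suppose that $g:\mathbb R^d\to\mathbb R^r$ is $C^\infty$ and nonconstant on some ball in $\mathcal X$, and that $\mathcal G$ contains $g\circ A$ for all affine maps $A$ near the identity. Then*
$$\mathcal R_K(\mathcal G)=\tfrac12\qquad\text{for every }K.$$
*The same holds for the one-parameter class $\{x\mapsto x_1+\theta x_2:\theta\in[0,1]\}$.*

The domains used here need not have densities. By the last part of Theorem 3, the lower bounds in Theorem 4(2) and Corollary 5 also hold for smooth positive densities. In that version $(g^*(X),Y)$ still has exactly the same law in all domains, and the loss of $h^*\circ g^*$ is an arbitrarily small positive number.

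Theorem 3 cannot be obtained by uniform approximation of the encoders, because its consequences fail for merely continuous ones.

**Proposition 6.** *Let $g_1,g_2,\dots:\mathcal X\to\mathbb R$ be continuous and let $\eta>0$. There are continuous $\tilde g_n$ with $\|\tilde g_n-g_n\|_\infty\le\eta$ such that*
$$\mathcal R_K(\{\tilde g_1,\tilde g_2,\dots\})\le\frac{3+\log_2d}{K+1}.$$

*Remark.* In the environments used for Theorem 4, a wrong encoder can have zero source loss, zero latent discrepancy and target loss one, although all domains share a labeling function. Hence Theorems 1 and 3 of [1] cannot hold as stated. The two-domain example of [4], which has densities, already shows this. The proof in [1] applies its Proposition 9(ii) to latent labeling functions induced by two different input distributions. We use only the definitions of [1].

### 2.3 Learning Rates in a Fixed Environment

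The hard environment in Corollary 5 depends on $K$. We now fix the environment and let $K$ grow. Let $\Theta\subset\mathbb R^W$ be a closed cube, let $\mathcal G=\{g_\theta:\theta\in\Theta\}$, and write $\mathbb D_\theta$ for $\mathbb D_{g_\theta}$.

**Theorem 7.** *Suppose that $(\theta,x)\mapsto g_\theta(x)$ is real analytic near $\Theta\times\mathcal X$. For every $\mathcal G$-invariant environment $\Pi$ there is an integer $K_0$ such that the following hold with probability at least $1-2^{-\lfloor K/K_0\rfloor}$ over the sources.*

1. *Every compressed DI pair has zero loss on every domain in $\operatorname{supp}\Pi$.*
2. *Given $n$ samples from each of these $K$ sources, an estimator $\hat f_n$ that does not depend on $\Pi$ satisfies*
$$\sup_{\mathbb D\in\operatorname{supp}\Pi}\mathcal L(\hat f_n,\mathbb D)\to0\quad\text{in probability as }n\to\infty.$$

The theorem needs no overlap, genericity or parametric assumption on the domains. Its second statement shows that exact knowledge of the sources is not essential.

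Analyticity cannot be dropped. Write $[t]_+=\max\{t,0\}$ and consider
$$g_\theta(x)=[x_3]_++[x_1+\theta x_2-x_3]_+-[x_1+\theta x_2-x_4]_+,\qquad\theta\in[0,1],\quad x\in[-2,2]^4. \tag{2}$$

**Theorem 8.** *Let $\mathcal G$ contain the family (2). For every learner and every sequence $\varepsilon_K\to0$, there is a single $\mathcal G$-invariant environment in which*
$$\mathbb E\,\mathcal L(\hat f,\mathbb D^T)\ge\varepsilon_K\qquad\text{for infinitely many }K.$$

Arbitrarily slow convergence is also what occurs in classification with no structural assumption [16]. In this sense, perfect invariance under (2) gives no guarantee of a rate. If each ReLU is replaced by a softplus of any fixed sharpness, Theorem 7 applies to the new class.

### 2.4 Trade-off between Latent Resolution and the Number of Sources

An environment has *margin* $\gamma$ if there are closed sets $A^{+1},A^{-1}\subset\mathbb R^r$ at distance at least $\gamma$ such that $g^*(X)\in A^Y$ a.s. in almost every domain. Let $\mathcal R^\gamma_K(\mathcal G)$ be the minimax loss over invariant environments with margin $\gamma$.

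Let $\overline{\mathcal R}{}^\gamma_K(\mathcal G)$ be the same quantity with the requirement $\mathbb P_{g^*}=\mathbb Q$ removed. The first quantity corresponds to compressed DI representations, and the second to general ones.

**Theorem 9.** *Let $\mathcal X=[-1,1]^d$ and $0<\gamma\le1$.*

1. *If $\mathcal G$ is covered by $N_\gamma$ balls of radius $\gamma/5$ in the uniform norm, then*
$$\mathcal R^\gamma_K(\mathcal G)\le\frac{1+\ln N_\gamma}{K-1}.$$
2. *Let $d\ge2$ and $\mathcal G=\{x\mapsto\langle w,x\rangle:w\in[-1,1]^d\}$. There is an absolute $c>0$ such that, for $\gamma\le c/d^2$ and up to absolute constants,*
$$\mathcal R^\gamma_K(\mathcal G)\asymp\min\Big\{1,\frac{d\log(1/\gamma)}K\Big\}.$$
3. *If $\mathcal G$ contains the projection onto the first $r$ coordinates, then*
$$\overline{\mathcal R}{}^\gamma_K(\mathcal G)\ge\frac1{2e}\min\Big\{1,\frac{\gamma^{-r}}{K+1}\Big\}.$$

Without alignment, the sources must visit the latent space cell by cell. With alignment, they only have to locate the encoder to precision $\gamma$. Statement 2 shows that the cost of this precision is unavoidable, even when alignment is exact.

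## 3 Implications for Network Encoders

The table summarizes the target loss for nonconstant architectures with $r<d$ and $W$ bounded weights. The networks have a trainable affine first layer. Their margin bounds also depend logarithmically on the Lipschitz constant in the weights.

| Encoder class | Worst environment | Fixed environment | Margin $\gamma$, large $K$ |
|---|---|---|---|
| Linear, $r=1$ | $1/2$ | exponentially small | $\Theta(d\log(1/\gamma)/K)$ |
| tanh, softplus or GELU network | $1/2$ | exponentially small | $O(W\log(1/\gamma)/K)$ |
| ReLU network containing (2) | $1/2$ | arbitrarily slow decay | $O(W\log(1/\gamma)/K)$ |

The size of the encoder alone cannot determine how many sources to collect. Some further restriction is needed, and a very weak one on the head suffices, since its resolution enters only logarithmically.

## 4 Related Works

*Domain adaptation.* The examples of [4, 5] show that one aligned encoder can fail on a suitably chosen target. Our lower bounds concern all learners, a prescribed encoder class, any number of sources, and a target drawn from the same distribution as the sources.

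*Domain generalization.* In linear Gaussian models, the required number of sources ranges from linear in the dimension to constant, depending on the method [8, 9, 10]. Deng et al. [11] analyze adversarial alignment under VC and covering assumptions. Dong et al. [13] give bounds through the information that the learned model retains about the sources. Yang et al. [14] prove impossibility results for hierarchies of domains, a different model from i.i.d. sources.

The closest work is that of Dwork, Hu and Shao [12]. They characterize domain sample complexity by a shattering dimension and bound it using the VC dimension of the whole predictor class. That VC dimension is infinite in our setting, even for one encoder. Theorem 4 identifies what governs the problem under invariance. The distinction between uniform and distribution-dependent rates follows [15, 17]. Our final counting arguments are the standard ones of PAC learning [18], and the Fatou argument in Theorem 8 follows [16, 17].

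*Mathematical tools.* Signed measures with vanishing projections are the switching components of tomography [19]. Annihilating sums of smooth superpositions is an idea from work on Hilbert's thirteenth problem [20]. We combine it with Ore's common multiples [21] and Riesz products [22]. To our knowledge, the resulting Theorem 3 is new. Proposition 6 rests on the generic form of Kolmogorov's superposition theorem [23].

Analytic or algebraic finiteness arguments like the one in Theorem 7 appear in Rényi's theorem on projections [24], in system identification [25], and in stationary subspace analysis [26]. The lower bounds in Theorems 8 and 9(2) descend from shattering by $\sin(\theta x)$ and by quadratic residues [27]. The additional work is in making the alignment exact.

## 5 Conclusion

For smooth incomparable encoders, the number of sources needed to learn a DI representation is logarithmic in the size of the class. It is infinite for dimension-reducing trainable networks. Alignment nevertheless generalizes in two precise senses: exponentially fast in each fixed environment for analytic encoders, and uniformly under a margin. We proved tightness of the margin bound only for linear encoders with one output. The sharp margin rate for general networks remains open.

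## Appendix A: Minimax Loss of Smooth Encoder Classes

### A.1 Oscillations Seen by Only One Encoder

Let $x_0$ be as in Definition 2. A real vector space is not a finite union of proper subspaces. We can therefore choose $v_j\in\ker dg_j(x_0)$ outside all the other kernels, and then $a_i\in\mathbb R^r$ with $\langle a_i,dg_i(x_0)v_j\rangle\ne0$ for all $j\ne i$.

Put $\phi_i=\langle a_i,g_i\rangle$. By constancy of the rank, $v_j$ extends to a smooth vector field $V_j$ such that, near $x_0$,
$$V_jg_j=0,\qquad V_j\phi_i\ne0\quad(i\ne j). \tag{3}$$
All differential operators below are linear with smooth real coefficients. A star denotes the formal adjoint with respect to Lebesgue measure.

**Lemma 10.** *Let $M$ be a differential operator and $V$ a nowhere vanishing vector field on a nonempty open set. On some nonempty open subset, there are smooth functions $c_1,\dots,c_s$ and a differential operator $A$ with*
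$$(V-c_s)\cdots(V-c_1)\,M=AV.$$

*Proof.* Choose local coordinates $(t,y)$ with $V=\partial_t$, and write $M=A_0V+\sum_\alpha m_\alpha\partial_y^\alpha$. We use induction on the number of coefficients $m_\alpha$ that are not identically zero. If there are none, we are done.

Otherwise, restrict to an open set where some $m_\beta$ does not vanish, and put $c=Vm_\beta/m_\beta$. For every $\alpha$,
$$(V-c)\circ m_\alpha\partial_y^\alpha=m_\alpha\partial_y^\alpha V+(Vm_\alpha-cm_\alpha)\,\partial_y^\alpha .$$
Thus $(V-c)M$ has the same form. Its coefficient with index $\beta$ is zero, and no new coefficient has appeared. ∎

Fix $i$. Apply Lemma 10 with each $V_j$, $j\ne i$, in turn, each time to the product obtained so far. Multiplication on the left preserves any right factor already obtained. Start once from $M=\mathrm{Id}$ and once from $M=V_i$.

This gives operators $L_i$ and $L_i'$, both products of factors $V_j-c$ with $j\ne i$, such that
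$$L_i=A_{ij}V_j,\qquad L_i'V_i=A'_{ij}V_j\qquad\text{for all }j\ne i. \tag{4}$$
Doing this for every $i$ shrinks the open set finitely many times. Let $U$ be an open ball whose closure lies in what remains.

Define $\mathcal N_j=\{V_j^*F:F\in C_c^\infty(U)\}$. For every smooth $\psi$,
$$\int(\psi\circ g_j)\,V_j^*F=\int V_j(\psi\circ g_j)\,F=0.$$
Hence each $u\in\mathcal N_j$ satisfies $(g_j)_\#(u\,dx)=0$, and in particular $\int u=0$.

**Lemma 11.** *For each $i$ and each $u\in C_c^\infty(U)$, there are functions $u_\omega\in\bigcap_{j\ne i}\mathcal N_j$ with*
$$\|u_\omega-u\cos(\omega\phi_i)\|_\infty\to0\qquad(\omega\to\infty).$$
*If $u\in\mathcal N_i$, they can be chosen to lie in $\mathcal N_i$ as well.*

*Proof.* Let $E_\omega=\exp(\sqrt{-1}\,\omega\phi_i)$. For smooth $F$,
$$(V_j-c)^*(E_\omega F)=E_\omega\big(-\sqrt{-1}\,\omega\,(V_j\phi_i)F+(V_j-c)^*F\big).$$
Let $L$ be a product of $s$ such factors with $j\ne i$. Let $\pi$ be the product of the corresponding functions $V_j\phi_i$, which does not vanish by (3). For $F\in C_c^\infty(U)$, define
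$$T^L_\omega F=(-\sqrt{-1}\,\omega)^{-s}L^*(E_\omega F/\pi)=E_\omega\Big(F+\sum_{k=1}^s\omega^{-k}F_k\Big).$$
The functions $F_k$ are smooth, compactly supported and independent of $\omega$.

For the first claim, take $u_\omega=\operatorname{Re}T_\omega^{L_i}u$. It lies in $\mathcal N_j$ because $L_i^*=V_j^*A_{ij}^*$.

If $u=V_i^*F$, take $u_\omega=\operatorname{Re}V_i^*T_\omega^{L_i'}F$ instead. This lies in $\mathcal N_i$ by its form. It lies in $\mathcal N_j$ for $j\ne i$ because $V_i^*(L_i')^*=V_j^*(A_{ij}')^*$. Finally, $V_i\phi_i=0$, so $V_i^*$ commutes with multiplication by $E_\omega$. Therefore $V_i^*T_\omega^{L_i'}F=E_\omega(u+O(1/\omega))$ uniformly. ∎

### A.2 Proof of Theorem 3

Encode $b_i$ by the signs $b_{i,1},b_{i,2},\dots$ of a binary expansion. Assign to each stage $n\ge1$ a pair $(i(n),k(n))$, so that every pair occurs infinitely often. We say that stage $n$ *belongs to* $i(n)$, and we set $\epsilon_n=b_{i(n),k(n)}$.

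**Construction.** Let $\nu_\emptyset$ be the uniform density on $U$. We construct frequencies $\omega_n$ and functions $\nu_S\in C_c^\infty(U)$, for finite nonempty $S\subset\mathbb N$, none of which depends on $b$. Write
$$w_n=\cos(\omega_n\phi_{i(n)}),\qquad\rho_n=\sum_{S\subset\{1,\dots,n\}}\Big(\prod_{k\in S}\epsilon_k\Big)\nu_S .$$
Fix a dense sequence $\psi_1,\psi_2,\dots$ in $C(\overline U)$. We require the following for all choices of signs.

- (a) $\nu_S\in\mathcal N_j$ whenever $S$ contains a stage that does not belong to $j$.
- (b) $\inf_U\rho_n>0$.
- (c) $\left|\int\psi\,(\rho_n-\rho_{n-1})\right|\le2^{-n}$ for $\psi\in\{\psi_k,\ w_k,\ w_kw_l:k,l<n\}$.
- (d) $\left|\int\psi w_n\rho_n-\frac{\epsilon_n}4\int\psi\rho_{n-1}\right|\le2^{-n}$ for $\psi\in\{1,w_1,\dots,w_{n-1}\}$.

Suppose that the first $n-1$ stages are complete, and let $i=i(n)$. Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, equal to one on the supports of all existing $\nu_S$ with $S\ne\emptyset$. We also require $\int(1-\chi)\rho_{n-1}\le2^{-n}$ for all signs.

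For each $S\subset\{1,\dots,n-1\}$, apply Lemma 11 to $u=\frac12\chi\nu_S$ and set $\nu_{S\cup\{n\}}=u_{\omega_n}$. If $S$ contains a stage not belonging to $i$, then $u=\frac12\nu_S\in\mathcal N_i$, and we use the second part of the lemma. This gives (a). Moreover, uniformly as $\omega_n\to\infty$,
$$\rho_n=\rho_{n-1}\big(1+\tfrac12\epsilon_n\chi w_n\big)+o(1).$$
So (b) holds for large $\omega_n$.

Since $d\phi_i\ne0$ on $U$, the Riemann–Lebesgue lemma gives $\int F\cos(\omega\phi_i)\to0$ for every $F\in L^1(U)$. This yields (c). Together with $\cos^2t=(1+\cos2t)/2$, it also gives
$$\int\psi w_n\rho_n\to\frac{\epsilon_n}4\int\psi\chi\rho_{n-1},$$
which yields (d). There are finitely many conditions, so one large $\omega_n$ satisfies them all.

**Statement 1.** Since $N\ge2$, each $\nu_S$ with $S\ne\emptyset$ lies in some $\mathcal N_j$ and has integral zero. Thus $\rho_n$ is a probability density. By (c), $\rho_n\,dx$ converges weakly to a probability measure $\kappa_b$ on $\overline U$, and the limit is measurable in $b$.

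By (a), $(g_j)_\#(\rho_n\,dx)$ involves only the signs of stages belonging to $j$. Since $g_j$ is continuous on $\overline U$, the same holds in the limit.

**Statement 2.** Take expectations under $\kappa_b$. Conditions (c) and (d) give, for $k<n$,
$$\mathbb Ew_n=\frac{\epsilon_n}4+O(2^{-n}),\qquad\mathbb E[w_kw_n]=\frac{\epsilon_n}4\,\mathbb Ew_k+O(2^{-n}),$$
with absolute constants. Hence $\operatorname{Cov}(w_k,w_n)=O(2^{-n})$.

Let $\bar w_m$ be the average of $w_n$ over the first $m$ stages assigned to a pair $(i,k)$. It has mean $b_{i,k}/4+O(1/m)$ and variance $O(1/m)$. By Chebyshev's inequality and the Borel–Cantelli lemma, $\bar w_{m^2}\to b_{i,k}/4$ almost surely. Each $\bar w_m$ is a continuous function of $g_i(x)$, so these limits define the decoder $\delta_i$.

**Smooth version.** The same mean and variance bounds hold under $\rho_n$, for averages over stages up to $n$. If each $b_i$ is a single bit, stop at a large finite $n$ and decode by the sign of the average. ∎

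### A.3 Proofs of Theorem 4, Corollary 5 and Proposition 6

**Lemma 12.** *Let $\mathbb M_0,\dots,\mathbb M_m$ be input distributions and let $s_0,\dots,s_m$ be sign-valued functions. Suppose that, for each $\sigma\in\{-1,1\}^m$ and with $\sigma_0=1$, a class of environments contains all distributions over the domains $(\mathbb M_t,\sigma_ts_t)$, $0\le t\le m$. Then its minimax loss is at least*
$$\max\Big\{\frac1{2e}\min\Big\{1,\frac m{K+1}\Big\},\ \frac12\Big(1-\frac1m\Big)^K\Big\}.$$

*Proof.* Draw $\sigma$ uniformly. Give each type $t\ge1$ probability $q\le1/m$, and give type $0$ the rest. With probability $mq(1-q)^K$, the target has a type $t\ge1$ that no source has. Then $\sigma_t$ is independent of everything the learner sees, so the expected loss is $1/2$. Take $q=\min\{1/m,1/(K+1)\}$ for the first bound and $q=1/m$ for the second. ∎

*Proof of Theorem 4.* **Statement 1.** Let $\iota:\mathbb R^r\to[0,1]$ be a Borel isomorphism. For any $N$ encoders, the map $x\mapsto(\iota(g_i(x)))_{i\le N}$ turns a $\mathcal G$-invariant environment into a $\mathcal C_N$-invariant one. Composing a learner with this map gives $\mathcal R_K(\mathcal G)\le\mathcal R_K(\mathcal C_N)$.

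Conversely, take a $\mathcal C_N$-invariant environment, with input $B$ and $Y=h(B_i)$. In every domain, replace $B$ by $X\sim\kappa_B$. By Theorem 3, $Y=h(\delta_i(g_i(X)))$ almost surely, and the law of $g_i(X)$ is determined by the law of $B_i$. The new environment is therefore $\mathcal G$-invariant.

A learner for $\mathcal C_N$ can apply $\kappa$ to the distributions it receives and to its test point, and then run any learner for $\mathcal G$. The loss is unchanged. Hence $\mathcal R_K(\mathcal C_N)\le\mathcal R_K(\mathcal G)$.

**Lower bound in statement 2.** Let $m=\lfloor\log_2N\rfloor$. Index $2^m$ coordinates by $\sigma\in\{-1,1\}^m$, and set the other coordinates to zero. Under $\mathbb M_t$, draw a uniform sign $s$ and put
$$B_\sigma=(1+s\sigma_t)/2,\qquad\sigma_0=1.$$
The sign $s$ is a function $s_t$ of the input. Every indexed coordinate is uniform on $\{0,1\}$ under every $\mathbb M_t$, and $2B_\sigma-1=\sigma_ts_t$. So Lemma 12 applies.

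**Upper bound in statement 2.** Condition on the first source and put $p_g=\Pi\{\mathbb D:\mathbb D_g\ne\mathbb D_g^{S,1}\}$. By (1), the expected target loss of a compressed DI pair $(\hat g,\hat h)$ is at most $p_{\hat g}$. Also by (1) and a union bound, $\Pr(p_{\hat g}>t)\le Ne^{-(K-1)t}$. Therefore
$$\mathbb Ep_{\hat g}\le\int_0^\infty\min\{1,Ne^{-(K-1)t}\}\,dt=\frac{1+\ln N}{K-1}.\qquad∎ \tag{5}$$

*Proof of Corollary 5.* Choose a point $x_0$ of the open ball at which $dg$ has maximal rank. The rank is constant nearby and lies between $1$ and $d-1$. Small rotations about $x_0$ move the kernel through infinitely many subspaces of the same dimension. Hence $\mathcal G$ contains $N$ incomparable encoders for every $N$. The class $\{x_1+\theta x_2\}$ has the same property.

The minimax loss is monotone in the class. The second bound of Lemma 12, with $m\to\infty$, gives $\mathcal R_K\ge1/2$. Random guessing attains $1/2$. ∎

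The hard domains for $\mathcal C_N$ are supported on $\{0,1\}^N$. Using the smooth kernels of Theorem 3 in the same reduction proves the variant stated after Corollary 5.

*Proof of Proposition 6.* We use the following theorem [23]. For a residual set of tuples in $C(\mathcal X)^{2d+1}$, every continuous function on $\mathcal X$ is a sum $\sum_i\psi_i\circ g_i$ with continuous $\psi_i$. Such a tuple determines a measure from its $2d+1$ push-forwards.

Apply Baire's theorem in the product of the closed $\eta$-balls around the $g_n$. We obtain $\tilde g_n$ such that any $2d+1$ of them have this property. Thus at most $2d$ of them align any two distinct input distributions.

Process the domains in sequence, and count a mistake whenever the current classifier has positive loss on the next domain. After the first domain, predict with its labeling function until a different input distribution appears. At that point at most two mistakes have occurred, and at most $2d$ encoders remain.

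Fit a zero-loss head to each remaining encoder on the first domain, discarding those that have none. The true encoder with its fitted head has zero loss on almost every domain. From then on, predict by majority vote and discard every classifier that has positive loss. Each mistake removes at least half of the classifiers.

The total is at most $2+\log_2(2d)$ mistakes. Output the classifier obtained after a uniformly random number of sources in $\{0,\dots,K\}$. Its expected loss is at most $(3+\log_2d)/(K+1)$. ∎

## Appendix B: Learning Rates in a Fixed Environment

### B.1 Proof of Theorem 7

We use two classical facts about a closed cube $\Theta$.

- The ring of germs of real analytic functions along $\Theta$ is Noetherian [28].
- If such a function $F$ has nonempty zero set $Z$ in $\Theta$, then $\operatorname{dist}(\theta,Z)\le C|F(\theta)|^\alpha$ on $\Theta$ for some $C,\alpha>0$. This is Łojasiewicz's inequality [29].

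**Statement 1.** Draw an infinite sequence of sources. Define
$$Z_K=\{\theta:\mathbb D_\theta^{S,1}=\dots=\mathbb D_\theta^{S,K}\},\qquad Z_*=\{\theta:\mathbb D_\theta\text{ is the same for all }\mathbb D\in\operatorname{supp}\Pi\}.$$
Almost surely the sources form a dense subset of $\operatorname{supp}\Pi$. The map $\mathbb D\mapsto\mathbb D_\theta$ is continuous for every $\theta$, so $\bigcap_KZ_K=Z_*$.

Compactly supported laws are determined by their moments. Hence $Z_K$ is the common zero set of the functions
$$F_{p,k}(\theta)=\int p(g_\theta(x),y)\,d(\mathbb D^{S,k}-\mathbb D^{S,1}),\qquad p\text{ a monomial},\quad k\le K.$$
These are analytic, because $g$ extends holomorphically to a neighborhood of the compact set $\Theta\times\mathcal X$.

The ideal generated by all the $F_{p,k}$, $k\ge1$, is generated by finitely many of them. So almost surely $Z_K=Z_*$ for some finite $K$. The event $\{Z_K\ne Z_*\}$ is measurable, being the projection of a $\sigma$-compact set. Choose $K_0$ with $\Pr(Z_{K_0}=Z_*)\ge1/2$.

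Split the $K$ sources into $\lfloor K/K_0\rfloor$ independent blocks of size $K_0$. If the equations of one block define $Z_*$, then $Z_K=Z_*$. This has probability at least $1-2^{-\lfloor K/K_0\rfloor}$. On this event, (1) proves statement 1.

**Statement 2.** Fix sources with $Z_K=Z_*$. Let $\hat{\mathbb D}^k$ be their empirical laws, let $W_1$ denote Wasserstein distance, and put $\tau_n=n^{-1/(2d+2)}$. Call $\theta$ feasible if
$$W_1(\hat{\mathbb D}^k_\theta,\hat{\mathbb D}^1_\theta)\le\tau_n\qquad\text{for all }k\le K.$$
The estimator minimizes the empirical mean of $(1-Yh(g_\theta(X)))/2$ on the first source. The minimum is over feasible $\theta$ and $(\log n)$-Lipschitz functions $h:\mathbb R^r\to[-1,1]$. It predicts $+1$ with probability $(1+h(g_\theta(x)))/2$. If no parameter is feasible, it guesses.

By [30], $\max_kW_1(\hat{\mathbb D}^k,\mathbb D^{S,k})/\tau_n\to0$ in probability. The map $g$ is Lipschitz on $\Theta\times\mathcal X$. So, with probability tending to one, the true parameter is feasible and every feasible $\theta$ satisfies $W_1(\mathbb D_\theta^{S,k},\mathbb D_\theta^{S,1})\le2\tau_n$.

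The finitely many functions $F_{p,k}$ that define $Z_*$ are then $O(\tau_n)$ at feasible parameters. Apply Łojasiewicz's inequality to the sum of their squares. It gives $\operatorname{dist}(\theta,Z_*)=O(\tau_n^\alpha)$ for some $\alpha\in(0,1]$. Comparing $\theta$ with a nearest point of $Z_*$ yields
$$\sup_{\theta\text{ feasible}}\ \sup_{\mathbb D\in\operatorname{supp}\Pi}W_1(\mathbb D_\theta,\hat{\mathbb D}_\theta^1)=O(\tau_n^\alpha).$$

The loss of the estimator on any such domain thus exceeds its empirical loss by at most $O(\tau_n^\alpha\log n)=o(1)$. The empirical loss tends to zero, because $h^*$ is a limit in $L^1(\mathbb Q)$ of Lipschitz functions with values in $[-1,1]$. ∎

### B.2 Proof of Theorem 8

When $0\le x_3\le x_4$, the encoder (2) clips $x_1+\theta x_2$ to the interval $[x_3,x_4]$. We view $x$ as a particle whose position at time $\theta$ is $g_\theta(x)$. Put
$$\beta_j=4^{-j^2},\qquad\theta(\sigma)=\sum_{j\ge1}\sigma_j\beta_j\qquad(\sigma\in\{0,1\}^{\mathbb N}).$$

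**Lemma 13.** *There is an absolute $c_0>0$ with the following property. For every $m$ and every nondegenerate interval $J\subset[0,1]$, there are a head $h$ on $J$ and input distributions $\mathbb M_1,\dots,\mathbb M_m$ such that:*

1. *for every $\sigma$, the law $(g_{\theta(\sigma)})_\#\mathbb M_j$ is carried by $J$ and does not depend on $j$;*
2. *on a set carrying $\mathbb M_j$, the label $h(g_{\theta(\sigma)}(x))$ depends on $\sigma$ only through $\sigma_j$, and changing $\sigma_j$ flips it on a set of $\mathbb M_j$-measure at least $c_0$.*

*Proof.* Let $R=1/\beta_m$, which is even. Choose $0<\ell\le1/(2R^2)$ so small that $J$ contains $2R$ consecutive cells
$$J_a=[z_a,z_a+\ell),\qquad z_a=z_0+a\ell,\qquad0\le a<2R.$$
Set $h=(-1)^a$ on $J_a$. Fix a smooth probability density $q$ supported in $[1/4,1/2]$. For real $s$, put $q_s(z)=\ell^{-1}q((z-z_0)/\ell-s)$.

Fix $j\le m$. For $\theta=\theta(\sigma)$ we can write
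$$\theta/\beta_j=k+u,\qquad k=\sum_{i\le j}\sigma_i\beta_i/\beta_j,\qquad0\le u\le\tau_j:=2\beta_{j+1}/\beta_j\le1/32.$$
The integer $k$ is less than $R$, has the parity of $\sigma_j$, and takes $2^j$ possible values. We combine three groups of particles. All their coordinates lie in $[-2,2]$.

*Moving particles.* For each $0\le a<R$, take unit mass with $x_1\sim q_a$ and $(x_2,x_3,x_4)=(\ell/\beta_j,0,1)$. Its latent density is $q_{a+k+u}$, and its label is $(-1)^{a+\sigma_j}$.

*Jumping particles.* For each $0\le a<R$, take unit mass with $w\sim q_{R+a}$ and
$$x=\big(w+(2a+1)R\ell,\ -2R\ell/\beta_j,\ w-R\ell,\ w\big).$$
Its latent density is $q_{R+a}$ if $a\ge k$, and $q_a$ if $a<k$. Since $R$ is even, its label does not depend on $\sigma$.

Let $\lambda_j$ be the total measure of these two groups. Its latent density is
$$\sum_{a=0}^{2R-1}q_a+\sum_{a=k}^{k+R-1}(q_{a+u}-q_a). \tag{6}$$
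The third group cancels the second sum exactly.

*Correcting particles.* Fix a smooth function $\chi$ equal to one on $[0,1]$ and supported in $[-1,2]$. For each possible $k$ and each $k\le a<k+R$, define
$$F(z,\theta)=\Phi\Big(\frac{z-z_a}\ell,\ \frac\theta{\beta_j}-k\Big),\qquad\Phi(\zeta,u)=\chi(u/\tau_j)\int_{\zeta-u}^\zeta q .$$
This function is smooth and compactly supported, and it vanishes unless $z$ is in the interior of $J_a$. At parameters $\theta(\sigma)$ with the given value of $k$, it equals $\int_z^\infty(q_{a+u}-q_a)$. At all other parameters $\theta(\sigma)$, it is zero.

Put $G(w,v)=F(w,v+w)$. Give the particles $x=(-v,1,z_a,w)$ the signed density $-\partial_w\partial_vG$ in the variables $(w,v)$. These particles always stay in $J_a$, so their labels are constant.

For $z\ge z_a$, we have $g_\theta(x)>z$ exactly when $w>z$ and $v<\theta-z$. The signed mass of this event is
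$$G(z,\theta-z)=F(z,\theta).$$
For $z<z_a$, both the signed mass and $F$ are zero. Let $\mu_j$ be the sum of these signed measures over $k$ and $a$. At every $\theta(\sigma)$, the latent density of $\mu_j$ is therefore the second sum in (6).

It remains to bound the size of $\mu_j$. The support of $\Phi$ has area $O(\tau_j)$. On it, $\partial_\zeta\partial_u\Phi=O(1)$ and $\partial_u^2\Phi=O(1/\tau_j)$. Hence
$$\|\partial_w\partial_vG\|_{L^1}=\|\partial_z\partial_\theta F+\partial_\theta^2F\|_{L^1}=O(\tau_j+\ell/\beta_j).$$
Using $\ell/\beta_j\le1/(2R)$ and $R\ge2^m$, we obtain
$$\sum_{j\le m}\|\mu_j\|\le O(R)\sum_{j\le m}2^j(\tau_j+\ell/\beta_j)\le CR$$
for an absolute constant $C$.

Let $\mathbb M_j$ be the normalization of the nonnegative measure
$$\lambda_j-\mu_j+\sum_{i\le m}|\mu_i|.$$
By (6), its latent law does not depend on $j$. Only the moving particles have labels that depend on $\sigma$. They carry a fraction at least $c_0=1/(2+C)$ of the mass. ∎

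*Proof of Theorem 8.* Choose increasing integers $K_n$ with $\varepsilon_{K_n}\le2^{-n}c_0/8$. Choose disjoint sets $I_n\subset\mathbb N$ of size $2K_n$ and disjoint intervals $J^{(n)}\subset[0,1]$.

Apply Lemma 13 in $J^{(n)}$ with $m=\max I_n$, obtaining distributions $\mathbb M_j^{(n)}$. Combine the heads into one head $h$. The environment $\Pi_\sigma$ draws independent uniform indices $j_n\in I_n$ and returns the domain
$$\Big(\sum_{n\ge1}2^{-n}\mathbb M^{(n)}_{j_n},\ \ h\circ g_{\theta(\sigma)}\Big).$$
It is invariant by Lemma 13(1).

Let $e_n(\sigma)\in[0,1]$ be the learner's expected error on the $n$th component of the target, given $K_n$ sources. Draw the bits of $\sigma$ independently and uniformly. By Lemma 13(2), the sources depend on $\sigma$ only through the bits at their own indices. The target marginal does not depend on $\sigma$.

With probability at least $1/2$, the target's index $j_n$ occurs in no source. Its bit is then independent of the learner's information, so the expected error on that component is at least $c_0/2$. Thus $\mathbb Ee_n\ge c_0/4$.

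The reverse Fatou lemma gives $\mathbb E\limsup_ne_n\ge c_0/4$. Hence some $\sigma$ has $e_n(\sigma)\ge c_0/8$ for infinitely many $n$. For these $n$, the expected loss in $\Pi_\sigma$ is at least $2^{-n}c_0/8\ge\varepsilon_{K_n}$. ∎

## Appendix C: Trade-off between Latent Resolution and the Number of Sources

*Proof of Theorem 9.* **Statement 1.** For each center $g$ of the cover, let $S_g^y$ be the support of the class-$y$ part of $\mathbb D_g^{S,1}$. Classify $x$ according to which of the two supports is nearer to $g(x)$. This defines $N_\gamma$ classifiers from the first source alone.

Take a center with $\|g-g^*\|_\infty\le\gamma/5$. Then $S_g^y$ is within Hausdorff distance $\gamma/5$ of $S_{g^*}^y$. By invariance, $g^*(X)\in S_{g^*}^Y$ almost surely in almost every domain. So $g(X)$ is within $2\gamma/5$ of the correct support and at least $3\gamma/5$ from the other one. This classifier has zero loss on almost every domain.

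Return any of the $N_\gamma$ classifiers that has zero loss on the remaining sources. Apply the calculation (5) to the probability that a classifier has positive loss on a random domain. This gives the bound.

**Statement 2.** A grid of weights gives $\ln N_\gamma=O(d\log(d/\gamma))=O(d\log(1/\gamma))$, which proves the upper bound.

For the lower bound, choose a prime $p$ between $\gamma^{-1/8}/2$ and $\gamma^{-1/8}$. It is large if $c$ is small, and it satisfies $dp^4\le1/\gamma$. Let $\chi$ be the quadratic character modulo $p$. Let $m$ be the largest integer with $m2^m<\sqrt p$, so that $m\asymp\log(1/\gamma)$.

*Sign patterns.* Weil's bound [31, Theorem 5.41] gives
$$\Big|\sum_{k\bmod p}\ \prod_{t\in S}\chi(k+t)\Big|\le(|S|-1)\sqrt p$$
for nonempty $S\subset\{1,\dots,m\}$. For any signs $\sigma_t$, it follows that
$$\sum_{k\bmod p}\ \prod_{t=1}^m(1+\sigma_t\chi(k+t))\ge p-m2^{m-1}\sqrt p>m2^{m-1}.$$
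The residues with some $k+t\equiv0$ contribute at most $m2^{m-1}$. Hence every sign pattern equals $(\chi(k+t))_{t\le m}$ for some $k\in\{0,\dots,p-1\}$.

*Exact alignment.* Let $U_{jk}$ be independent and uniform on $\{0,\dots,p-1\}$, and set
$$\Xi=\sum_{j=2}^d\sum_{k=0}^{p-1}U_{jk}\,(e_j-ke_1)\in\mathbb Z^d.$$
Fix $\theta=(1,\theta_2,\dots,\theta_d)$ with $\theta_j\in\{0,\dots,p-1\}$. The terms with $k=\theta_j$ do not affect $\langle\theta,\Xi\rangle$, and they make $\Xi_2,\dots,\Xi_d$ independent and uniform modulo $p$. Therefore, given $\langle\theta,\Xi\rangle=z$, the residue of $\Xi$ is uniform on the hyperplane
$$\{\xi\in\mathbb F_p^d:\langle\theta,\xi\rangle\equiv z\}.$$

For a vector $a$ with $\langle\theta,a\rangle\not\equiv0$, let $\mathbb M_a$ be the law of $\Xi$ conditioned on $\Xi\equiv sa$ for some $s\not\equiv0$. This law does not depend on $\theta$. Put $s_a(\Xi)=\chi(s)$.

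The punctured line $\{sa:s\not\equiv0\}$ meets the hyperplane once if $z\not\equiv0$, and does not meet it otherwise. So the law of $\langle\theta,\Xi\rangle$ under $\mathbb M_a$ is its original law conditioned on being nonzero modulo $p$. In particular it does not depend on $a$. Moreover, under $\mathbb M_a$,
$$\chi(\langle\theta,\Xi\rangle)=\chi(\langle\theta,a\rangle)\,s_a(\Xi).$$

*Conclusion.* Use $a=e_1$ as type $0$. Use the vectors $a=te_1+e_j$, for $1\le t\le m$ and $2\le j\le d$, as the other types. For these vectors $\langle\theta,a\rangle=t+\theta_j$, so every pattern of $(d-1)m$ signs is realized by some $\theta$, with head $\chi$.

Rescale the inputs by $1/(dp^3)$ and the weights by $1/p$. Both then lie in $[-1,1]^d$, and distinct latent values are at least $1/(dp^4)\ge\gamma$ apart. Lemma 12, with $(d-1)m$ nonzero types, gives the lower bound.

**Statement 3.** The cube $[-1,1]^r$ contains a $\gamma$-separated grid with at least $\gamma^{-r}+1$ points. Take the $\mathbb M_t$ to be point masses above these points, with $s_t=1$. Every labeling has margin $\gamma$ under the coordinate projection, so Lemma 12 applies. ∎
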